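# Superefficient estimation of the marginals at the observations: the best rates a known copula allows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation of the marginals at the observed points, when the $d$-variate copula is known and the marginals are arbitrary continuous distribution functions. For the minimax maximal error we show that, whatever the copula, at least two marginals cannot be estimated at rate $o(\log n/n)$. If exactly $m$ marginals cannot, then none can be estimated faster than $(\log n/n)^m$. For $2\le m<d$ we construct a copula that attains this bound for the other $d-m$ marginals, up to a factor $\exp(O(\sqrt{\log n}))$. Another copula attains $(\log n/n)^d$ along a subsequence, up to a factor that diverges arbitrarily slowly. We also determine the supremum, over all copulas and estimators, of the exponents $\gamma$ such that a proportion $p$ of the errors for one marginal is at most $n^{-\gamma}$ for all large $n$. For the median error in the bivariate case it equals $5/4$.

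KEYWORDS: copula, estimation of marginals, pseudo-observations, superefficient estimation, minimax lower bound

JEL CODES: C13, C14

## 1. Introduction

Consider a random sample $X_1,\dots,X_n$ from a $d$-variate distribution, $d\ge2$, whose copula is known and whose marginals $F_1,\dots,F_d$ are only known to be continuous. Klaassen and Wellner (1997) pointed out that information on the copula can be used to outperform the empirical distribution functions. For smooth copulas this was worked out by Chen, Fan, and Tsyrennikov (2006) and Segers, Van den Akker, and Werker (2008): the asymptotic variance can be reduced, but the rate stays $n^{-1/2}$. Einmahl and Van den Akker (2011) found a singular bivariate copula for which a rank-based estimator has sup-norm error of order $\log n/n$. They regard it as a best copula, because an estimator that concentrates on the observations errs by at least half the maximal spacing.

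That lower bound comes from the gaps between the observations. It says nothing about the values $F_j(X_{ij})$, which the pseudo-observations of copula inference are meant to approximate. This paper determines how far the rate can be improved at these points.

For the maximal error over the sample, the answer depends on the dimension. If $d=2$, no copula and no estimator achieve $o(\log n/n)$ uniformly in the marginals. For general $d$ at least two marginals are subject to this barrier. If exactly $m<d$ of them are, the best possible rate for the others is $n^{-m+o(1)}$. Along a subsequence of sample sizes, however, all marginals can have rate $n^{-d+o(1)}$.

A fixed proportion $p\in(0,1)$ of the observations can break the barrier for all large $n$, even if $d=2$. For one marginal, the supremum of the attainable exponents is
$$
\gamma_d(p)=d-1+(1-p)\Big(\frac{p}{d-1}\Big)^{p/(1-p)}. \tag{1}
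$$
In particular, for every $\epsilon>0$ there is a bivariate copula with sup-norm rate $\log n/n$ for which half of the values $F_1(X_{i1})$ are recovered to within $n^{-5/4+\epsilon}$. No copula allows $n^{-5/4-\epsilon}$ for all large $n$, uniformly in the marginals.

From Einmahl and Van den Akker (2011) we take the ideas of letting coordinates share binary digits and of decoding them from coarse to fine. Interleaving digits is classical, and so are digit constructions whose dimension oscillates with the scale, see Bishop and Peres (2017). One of our lower bounds ends with a covering argument of the kind used for Sard's theorem. In related settings, Díaz, McDiarmid, and Mitsche (2020) recover random points from orderings of their distances, and Maga (2025) shows that the entropy of the ranks can oscillate with $n$.

Section 2 defines the copulas, Section 3 the estimators and their rates, and Section 4 gives the lower bounds.

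## 2. The copulas

In our copulas each coordinate has original binary digits at some positions. At the remaining positions it repeats earlier digits of the other coordinates.

Fix integers $g\ge0$ and $1\le\lambda_0<\lambda_1<\cdots$, and put $\Lambda=\{\lambda_1,\lambda_2,\dots\}$. For $\theta\in\{0,1\}^g$ and $j=1,\dots,d$, fix a set of *copy positions* $T_j^\theta$ with $\Lambda\subset T_j^\theta\subset\{\lambda_0+1,\lambda_0+2,\dots\}$. Define
$$
t_j^\theta(k)=\#\big(T_j^\theta\cap[1,k]\big),\qquad f_j^\theta(k)=\sum_{l\ne j}\big(k-t_l^\theta(k)\big).
$$
Up to position $k$, coordinate $j$ needs $t_j^\theta(k)$ copies and the other coordinates supply $f_j^\theta(k)$ originals. We require
$$
t_j^\theta(\lambda_{r+1})\le f_j^\theta(\lambda_r)\qquad\text{for all } r\ge0,\ j,\ \theta. \tag{2}
$$

Let $A$, $B$, $E$, the $g$ components of $\Theta$, and $W_{j,k}$, $j\le d$, $k\ge1$, be independent fair bits. Given $\Theta=\theta$, we define digits $Z_{j,k}$ as follows. If $k\notin T_j^\theta$, then $Z_{j,k}=W_{j,k}$, and we call this digit original. List the original digits of the coordinates other than $j$ by increasing position, breaking ties by coordinate. If $k$ is the $c$-th element of $T_j^\theta$, then $Z_{j,k}$ is the $c$-th entry of this list. By (2) the list is infinite, and by construction
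$$
k\in T_j^\theta,\ \ t_j^\theta(k)\le f_j^\theta(\ell)\quad\Longrightarrow\quad Z_{j,k}\text{ repeats a digit at a position}\le\ell. \tag{3}
$$

Now define, in binary notation,
$$
\begin{aligned}
V_1&=0.\,A\ B\ \Theta\ Z_{1,1}\cdots Z_{1,\lambda_0}\ E\ Z_{1,\lambda_0+1}Z_{1,\lambda_0+2}\cdots,\\
V_j&=0.\,(1-B)\ E\ \Theta\ Z_{j,1}\cdots Z_{j,\lambda_0}\ A\ Z_{j,\lambda_0+1}Z_{j,\lambda_0+2}\cdots,\qquad j\ge2.
\end{aligned}
$$
Given $(A,B,E,\Theta)$, each sequence $(Z_{j,k})_{k\ge1}$ consists of distinct bits $W$. Hence each $V_j$ is uniform on $[0,1]$, and the law of $(V_1,\dots,V_d)$ defines a copula.

The bit $A$ is digit number $h=\lambda_0+g+3$ of $V_2$, and it can be read off from approximate values of $V_1$ and $V_2$. Indeed, if $A=0$, then $2V_1\le(1+B)/2$ and $V_2\le(1-B)/2+1/2-2^{-h}$. If $A=1$, then $2V_1\ge1+B/2$ and $V_2\ge(1-B)/2+2^{-h}$. Therefore
$$
2V_1+V_2\le\tfrac32-2^{-h}\ \text{ if }A=0,\qquad 2V_1+V_2\ge\tfrac32+2^{-h}\ \text{ if }A=1. \tag{4}
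$$

## 3. The estimators and their limiting behavior

Let $\mathcal F$ be the set of continuous distribution functions on $\mathbb R$. The sample has copula $C$ and marginals $F=(F_1,\dots,F_d)\in\mathcal F^d$. Put $U_{ij}=F_j(X_{ij})$, so that the vectors $U_i$ are i.i.d. with distribution function $C$. For estimators $\hat F_j$ we write, suppressing $n$,
$$
e_{ij}=|\hat F_j(X_{ij})-U_{ij}|,\qquad P_n(\gamma)=\frac1n\,\#\{i: e_{i1}\le n^{-\gamma}\}.
$$

Let $C$ be a copula from Section 2. Our estimators rest on one operation, which we call *counting runs*. Suppose that the $k$-th digit of $U_{ij}$ is known for every $i$, and that each dyadic interval of length $2^{-k}$ contains one of $U_{1j},\dots,U_{nj}$. If the sample is sorted by $X_{ij}$, these digits form exactly $2^k$ runs, and the $l$-th run consists of the observations in the $l$-th interval. Hence the first $k$ digits of every $U_{ij}$ become known.

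Let $\ell_n$ be the largest $\lambda_r$ with $2^{\lambda_r+g+3}\le n/(3\log n)$. Let $k_{n,j}(\theta)$ be the largest $k\ge\ell_n$ such that
$$
\{\ell_n+1,\dots,k\}\subset T_j^\theta\qquad\text{and}\qquad t_j^\theta(k)\le f_j^\theta(\ell_n). \tag{5}
$$
By (2), $k=\ell_n$ satisfies (5). With $R_{ij}$ the rank of $X_{ij}$ within coordinate $j$, we proceed as follows.

1. Take $A_i=1$ if $2R_{i1}+R_{i2}>3n/2$, and $A_i=0$ otherwise.
2. Count runs of $A$ in the coordinates $j\ge2$, which yields $E$. Then count runs of $E$ in coordinate 1. This gives the first $h$ digits of all coordinates, including $\Theta$ and all $Z$-digits up to position $\lambda_0$.
3. Suppose the $Z$-digits are known up to position $\lambda_r<\ell_n$. By (2) and (3), $Z_{j,\lambda_{r+1}}$ is then known for every $j$ and every observation. Counting runs gives all $Z$-digits up to position $\lambda_{r+1}$. Repeat until position $\ell_n$ is reached.
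4. Use (3) and (5) to fill in coordinate $j$ of observation $i$ up to $Z$-position $k_{n,j}(\Theta_i)$.

Let $\hat u_{ij}$ be the number formed by the digits so obtained, followed by zeros, and set
$$
\hat F_j(x)=\max\{\hat u_{ij}:X_{ij}\le x\},\qquad\max\emptyset=0.
$$
If $\ell_n$ is undefined or a count produces the wrong number of runs, we use the empirical distribution functions. In either case the values $\hat F_j(X_{ij})$ depend on the ranks only.

**Theorem 3.1** *(i) Let $2\le m\le d-1$. There are a copula, rank-based estimators and a constant $K$ such that, for every $F\in\mathcal F^d$, almost surely for all large $n$,*
$$
\max_{i\le n}e_{ij}\le n^{-m}\exp\big(K\sqrt{\log n}\big),\qquad j=1,\dots,d-m.
$$

*(ii) Let $d\ge2$ and $\omega_n\to\infty$. There are a copula, rank-based estimators and integers $n_1<n_2<\cdots$ such that, for every $F\in\mathcal F^d$, almost surely for all large $n\in\{n_1,n_2,\dots\}$,*
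$$
\max_{j\le d}\max_{i\le n}e_{ij}\le\omega_n\Big(\frac{\log n}{n}\Big)^d.
$$

**Theorem 3.2** *Let $d\ge2$, $0<p<1$ and $\gamma<\gamma_d(p)$. There are a copula and rank-based estimators such that, for every $F\in\mathcal F^d$, almost surely*
$$
\liminf_{n\to\infty}P_n(\gamma)>p\qquad\text{and}\qquad\max_{j\le d}\|\hat F_j-F_j\|_\infty=O\Big(\frac{\log n}{n}\Big).
$$

**Remark 1** *Differentiation shows that*
$$
\gamma_d(p)=d-1+\max_{0\le y\le1}\big(y-(d-1)y^{1/p}\big), \tag{6}
$$
*with the maximum attained at $y=(p/(d-1))^{p/(1-p)}$. The function $\gamma_d$ is continuous and decreases from $d$ to $d-1$, and $\gamma_d(1/2)=d-1+1/(4(d-1))$.*

**Remark 2** *In Theorem 3.2 the first coordinate alternates between long stretches of originals and long stretches of copies. During the former a stock of unused digits builds up, and during the latter it is spent. The bits $\Theta$ stagger these cycles, so that the observations take turns in being accurately estimated.*

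The proofs use the following lemma.

**Lemma 3.3** *For every copula from Section 2, almost surely for all large $n$,*
$$
e_{ij}\le2^{-k_{n,j}(\Theta_i)}\quad\text{and}\quad\|\hat F_j-F_j\|_\infty\le2^{-\ell_n}\qquad\text{for all }i,j.
$$

PROOF: Put $L=\ell_n+g+3$. The probability that, in some coordinate, some dyadic interval of length $2^{-L}$ contains no $U_{ij}$ is at most $d2^L\exp(-n2^{-L})\le dn^{-2}$. Almost surely for all large $n$, therefore, all these intervals are occupied. By the Glivenko–Cantelli theorem we also have $|R_{ij}/n-U_{ij}|\le2^{-h-2}$ for all $i,j$, eventually.

On these events Step 1 is correct by (4), and hence so are Steps 2–4. Thus $0\le U_{ij}-\hat u_{ij}\le2^{-k_{n,j}(\Theta_i)}$ and $\hat F_j\le F_j$. The first bound follows from $\hat u_{ij}\le\hat F_j(X_{ij})\le U_{ij}$.

If $F_j(x)\ge2\cdot2^{-L}$, some $U_{ij}$ lies in $[F_j(x)-2\cdot2^{-L},F_j(x))$. Then $X_{ij}<x$ and $\hat F_j(x)\ge U_{ij}-2^{-L}$. So $F_j(x)-\hat F_j(x)\le3\cdot2^{-L}$, which is trivially true for the other $x$ as well. □

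PROOF OF THEOREM 3.1: We take $g=0$ and drop $\theta$.

(i) Apply the construction in dimension $m+1$, with $\lambda_r=(r+r_0)^2$, $T_1=\{k:k>\lambda_0\}$ and $T_j=\Lambda$ for $j\ge2$. Then
$$
t_1(k)\le k,\qquad f_1(k)\ge m(k-\sqrt k),
$$
and, for $j\ge2$,
$$
t_j(k)\le\sqrt k,\qquad f_j(k)\ge(m-1)(k-\sqrt k).
$$
Since $m\ge2$ and $\lambda_{r+1}/\lambda_r\le(1+1/r_0)^2$, condition (2) holds when $r_0$ is large. We have $\ell_n=\log_2n-O(\sqrt{\log n})$, and (5) gives
$$
k_{n,1}\ge f_1(\ell_n)\ge m\log_2n-O(\sqrt{\log n}).
$$
Lemma 3.3 yields the bound for the first marginal. To obtain a $d$-variate copula, let the first coordinate appear $d-m$ times.

(ii) We use one set $T$ for all coordinates and construct it recursively, starting from $\lambda_0=2$. Suppose that $T\cap[1,\lambda_r]$ has been defined, and put
$$
\tau_r=t(\lambda_r),\qquad \nu_r=d(\lambda_r-\tau_r)-1.
$$
We will have $\nu_r\ge\lambda_r$, as is the case for $r=0$. Let the next elements of $T$ be $\lambda_r+1,\dots,\nu_r$, followed by some $\lambda_{r+1}>\nu_r$. Then
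$$
t(\nu_r)=(d-1)(\lambda_r-\tau_r)-1=f(\lambda_r)-1,\qquad\tau_{r+1}=f(\lambda_r),
$$
so (2) holds. Moreover, $\tau_{r+1}$ does not depend on the choice of $\lambda_{r+1}$.

Let $n_r$ be the least $n\ge3$ with $n/(3\log n)\ge2^{\lambda_r+3}$. At each stage $r\ge1$ we choose $\lambda_r$ so large that $\nu_r\ge\lambda_r$ and $\omega_{n_r}\ge48^d2^{d\tau_r+1}$. For $n=n_r$ we have $\ell_n=\lambda_r$, $2^{-\lambda_r}\le48\log n/n$ and $k_{n,j}\ge\nu_r$. By Lemma 3.3, all errors are eventually at most
$$
2^{-\nu_r}=2^{d\tau_r+1}\,2^{-d\lambda_r}\le\omega_n(\log n/n)^d.\qquad□
$$

PROOF OF THEOREM 3.2: Choose $p'\in(p,1)$ and $\gamma'$ with $\max(\gamma,d-1)<\gamma'<\gamma_d(p')$. Let $y\in(0,1)$ be the maximizer in (6) for $p'$, and put $q=y^{-1/p'}>1$ and $\kappa=\gamma'-(d-1)>0$. By (6),
$$
d-1<q(y-\kappa). \tag{7}
$$
Choose $g$ with $2^{-g}<p'-p$, and identify $\theta$ with an element of $\{0,2^{-g},\dots,1-2^{-g}\}$. The *zones* of $\theta$ are the intervals $[a,\gamma'a/y]$ with $a=q^{s+\theta}$, $s\in\mathbb Z$.

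By (7), $\gamma'<qy$. So the zones are disjoint, and they fill at most a fixed fraction $\beta<1$ of every interval $[0,k]$. The total length of the zones to the left of a starting point $a$ is $\sigma a$, where $\sigma=(\gamma'/y-1)/(q-1)$. Rearranging (7) gives
$$
\eta:=1-\sigma-\kappa/y>0.
$$

Choose an integer $K$ with $2/K<1-\beta$ and $(\gamma'+d-1)/K<\eta y$, and let $\lambda_r=K(r+r_0)$. Take $T_j^\theta=\Lambda$ for $j\ge2$. Let $T_1^\theta$ consist of $\Lambda$ and the integers exceeding $\lambda_0$ in the zones of $\theta$. If $z_\theta(k)$ denotes the length of the part of $[0,k]$ covered by these zones, then for $k\ge2$, uniformly in $r_0$,
$$
t_1^\theta(k)\le z_\theta(k)+k/K+O(\log k),\qquad f_1^\theta(k)\ge(d-1)(k-k/K).
$$
For $j\ge2$ we have $t_j^\theta(k)\le k/K$ and $f_j^\theta(k)\ge k-t_1^\theta(k)$. Since $z_\theta(k)\le\beta k$, $\beta+2/K<1$ and $\lambda_{r+1}/\lambda_r\le1+1/r_0$, condition (2) holds when $r_0$ is large. As $\ell_n=\log_2(n/\log n)-O(1)$, Lemma 3.3 gives the sup-norm bound.

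Suppose that $\ell=\ell_n$ lies in $[a,a/y]$ for the starting point $a$ of a zone of $\theta$, and put $k=\lfloor\gamma'\ell\rfloor$. Then $\ell+1,\dots,k$ belong to that zone, and $z_\theta(k)\le\sigma a+\gamma'\ell-a$. Using first $\ell\le a/y$ and then $a\ge y\ell$, we find
$$
\begin{aligned}
t_1^\theta(k)-f_1^\theta(\ell)&\le(\sigma-1)a+\kappa\ell+\frac{\gamma'+d-1}{K}\,\ell+O(\log\ell)\\
&\le-\eta y\ell+\frac{\gamma'+d-1}{K}\,\ell+O(\log\ell),
\end{aligned}
$$
which is negative for large $n$. Hence (5) holds, and every observation with $\Theta_i=\theta$ eventually has $e_{i1}\le2^{-\lfloor\gamma'\ell_n\rfloor}\le n^{-\gamma}$.

The supposition says that the fractional part of $\log_q\ell_n-\theta$ is at most $\log_q(1/y)=p'$. For every $n$ this is true for at least $p'2^g-1$ values of $\theta$. The strong law of large numbers now gives $\liminf P_n(\gamma)\ge p'-2^{-g}>p$. □

## 4. The lower bounds

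In this section $C$ is an arbitrary $d$-variate copula, $d\ge2$, and $\mu$ is its probability measure on $[0,1)^d$. An estimator may be any measurable function of the sample and may depend on $C$. Define the minimax error
$$
\rho_{n,j}=\inf\Big\{\rho>0:\text{ some estimator has }\inf_{F\in\mathcal F^d}\mathbb P_F\big(\max_{i\le n}e_{ij}\le\rho\big)\ge\tfrac12\Big\}.
$$
We call marginal $j$ *fast* if $\rho_{n,j}=o(\log n/n)$ as $n\to\infty$, and *slow* otherwise.

**Theorem 4.1** *For every copula, the number $m$ of slow marginals is at least two. For every $j$,*
$$
\liminf_{n\to\infty}\Big(\frac{n}{\log n}\Big)^m\rho_{n,j}>0\qquad\text{and}\qquad\lim_{n\to\infty}\Big(\frac{n}{\log n}\Big)^d\rho_{n,j}=\infty. \tag{8}
$$

**Theorem 4.2** *Let $0<p<1$ and $\gamma>\gamma_d(p)$. For every copula and every sequence of estimators,*
$$
\liminf_{n\to\infty}\ \inf_{F\in\mathcal F^d}\mathbb E_FP_n(\gamma)<p.
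$$

**Remark 3** *For $d=2$, Theorem 4.1 shows that the rate of Einmahl and Van den Akker (2011) is optimal among all copulas and all estimators, even if the maximal error is taken over the observations only. By Theorem 3.1(ii), such a lower bound holds in general only for infinitely many $n$, and the divergence in (8) can be arbitrarily slow along a subsequence.*

**Remark 4** *The copula of Theorem 3.1(i) has at most $m$ slow marginals, and then exactly $m$ by (8). Its exponent is therefore optimal. The bounds differ by a factor $\exp(O(\sqrt{\log n}))$, which we do not remove. Theorems 3.2 and 4.2 leave the boundary case $\gamma=\gamma_d(p)$ undecided.*

Both proofs bound the worst case by an average over random marginals. Fix $\delta>0$ and an integer $L\ge8$. Partition each axis into half-open *cells* of length $L\delta$, with endpoints in $\delta\mathbb Z$. The *core* of a cell is the half-open interval left after removing length $3\delta$ at both ends. Give each cell of each axis a shift $\xi$, uniform on $[-2\delta,2\delta]$. The shifts are independent of each other and of the $U_i$.

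Let $Q_j$ be the continuous function that fixes the endpoints of the cells of axis $j$, equals $u+\xi$ on each core, and is linear on the remaining pieces. Its slopes lie in $[1/3,5/3]$. Put $X_{ij}=Q_j(U_{ij})$. Given the shifts, this is a sample with copula $C$ and continuous marginals, whose densities lie in $[3/5,3]$ on their supports.

Call observation $i$ *isolated* if, for each $j$, $U_{ij}$ lies in the core of its cell and no other observation has its $j$-th coordinate in that cell. We write $\|\cdot\|$ for the maximum norm and put $\delta_n=\log n/(64dn)$.

**Lemma 4.3** *There is an $n_0=n_0(d)$ with the following property. If $n\ge n_0$ and $\rho>\rho_{n,j}$, there is a Borel set $N$ with $\mu(N)\le8^dn^{-1/4}$ such that*
$$
u,u'\in[0,1)^d\setminus N,\quad\|u-u'\|\le\delta_n\quad\Longrightarrow\quad|u_j-u_j'|\le2\rho.
$$

PROOF: Take $\delta=\delta_n$, $L=8$ and any of the $8^d$ possible systems of cells. A product $J$ of cores is a cube of side $2\delta$. For $\mu(J)>0$, let $y_J$ minimize $\mu(|u_j-y|>\rho\mid J)$ over $y$, and let $\pi(J)$ be the minimum. We claim that
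$$
\sum_J\mu(J)\pi(J)\le n^{-1/4}. \tag{9}
$$

Let $H$ be the set of isolated indices. For $i\in H$, let $J_i$ be the product of cores containing $U_i$, and put $Y=\sum_{i\in H}\pi(J_i)$. Let $\mathcal G$ be the $\sigma$-field that records:

- for each $i$, the cells containing $U_i$ and whether $U_i$ lies in the product of their cores;
- the values $U_i$, $i\notin H$;
- the shifts of the cells that contain no isolated observation.

The $X_i$ with $i\notin H$ are $\mathcal G$-measurable. Given $\mathcal G$, the pairs $(U_i,X_i)$, $i\in H$, are independent. Here $U_i$ has law $\mu(\cdot\mid J_i)$, and $X_i-U_i$ is uniform on $[-2\delta,2\delta]^d$ and independent of $U_i$.

For all $u,x\in J_i$, the density of $X_i$ at $x$ given $U_i=u$ equals $(4\delta)^{-d}$. So $X_i\in J_i$ has conditional probability $2^{-d}$, and on this event observing $X_i$ does not change the law of $U_i$. Given $\mathcal G$ and the sample, the $U_i$, $i\in H$, are still independent. Every estimator therefore satisfies
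$$
\mathbb P\big(\max_ie_{ij}\le\rho\mid\mathcal G\big)\le\prod_{i\in H}\big(1-2^{-d}\pi(J_i)\big)\le\exp(-2^{-d}Y). \tag{10}
$$

Suppose that (9) fails. The marginals of $\mu$ are uniform, so an observation in a product of cores is isolated with probability at least $(1-8d\delta)^{n-1}\ge n^{-1/8}/2$, for large $n$. Hence $\mathbb EY\ge n^{5/8}/2$. A cell contains at most one isolated observation, so changing one $U_i$ changes $Y$ by at most $d+1$. The Efron–Stein inequality, see Steele (1986), gives $\operatorname{Var}Y\le(d+1)^2n$. By Chebyshev's inequality,
$$
\mathbb E\exp(-2^{-d}Y)\le16(d+1)^2n^{-1/4}+\exp(-2^{-d-2}n^{5/8}).
$$
This is less than $1/2$ for $n\ge n_0(d)$, so that (10) contradicts $\rho>\rho_{n,j}$. This proves (9).

Let $N$ be the union, over the $8^d$ systems and all $J$, of the sets $\{u\in J:|u_j-y_J|>\rho\}$, where we take all of $J$ if $\mu(J)=0$. Then $\mu(N)\le8^dn^{-1/4}$. Two points at distance at most $\delta$ lie in a common cube $\prod_l[c_l\delta,(c_l+2)\delta)$ with $c_l\in\mathbb Z$. This cube is a product of cores in one of the systems, which gives the assertion. □

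PROOF OF THEOREM 4.1: Put $\bar\rho_{n,j}=\rho_{n,j}+n^{-d-1}$, and let $N_{n,j}$ be the corresponding set from Lemma 4.3. Write $s_k=\delta_{2^k}$, so that $s_k/2\le s_{k+1}\le s_k$. Choose $k_0$ so large that $2\bar\rho_{2^k,j}\le s_{k+1}$ for all fast $j$ and all $k\ge k_0$, and that
$$
\Gamma=[0,1)^d\setminus\bigcup_{k\ge k_0}\ \bigcup_{j\text{ fast}}N_{2^k,j}
$$
has $\mu(\Gamma)\ge1/2$.

Let $u,u'\in\Gamma$ with $0<\|u-u'\|\le s_{k_0}$, and pick $k\ge k_0$ with $s_{k+1}<\|u-u'\|\le s_k$. For each fast $j$, Lemma 4.3 gives $|u_j-u_j'|\le s_{k+1}<\|u-u'\|$. The distance $\|u-u'\|$ is thus attained in a slow coordinate.

For large $n$, cut the fast axes into intervals of length $s_{k_0}$ and the slow axes into intervals of length $\delta_n$. This produces at most $K\delta_n^{-m}$ boxes, with $K$ independent of $n$. The part of $\Gamma$ in each box has diameter at most $\delta_n$. By Lemma 4.3, for any $j$, the projection of $\Gamma\setminus N_{n,j}$ on axis $j$ is covered by $K\delta_n^{-m}$ intervals of length $2\bar\rho_{n,j}$. As the $j$-th marginal of $\mu$ is uniform,
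$$
\tfrac12-8^dn^{-1/4}\le2K\bar\rho_{n,j}\,\delta_n^{-m}. \tag{11}
$$
This proves the first part of (8). If $m\le1$, then (11) shows that no marginal is fast, so that $m=d\ge2$, a contradiction.

For the second part of (8), suppose that $\bar\rho_{n,j}=O(\delta_n^d)$ along a subsequence. Within each grid cube of side $\delta_n$, the complement of $N_{n,j}$ lies in a slab of width $2\bar\rho_{n,j}$. Along the subsequence, this complement therefore has Lebesgue measure $O(\bar\rho_{n,j}/\delta_n)\to0$, while its $\mu$-measure tends to one. Hence $\mu$ is singular, and some compact Lebesgue null set has $\mu$-measure at least $1/2$. This set meets $o(\delta_n^{-d})$ grid cubes. The argument leading to (11) now gives $1/2-o(1)\le\bar\rho_{n,j}\,o(\delta_n^{-d})\to0$, a contradiction. □

PROOF OF THEOREM 4.2: Since $P_n(\gamma)$ is nonincreasing in $\gamma$, we may assume $\gamma<d$. Choose $p'<p$ with $\gamma>\gamma_d(p')$.

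For real $s,t\ge0$, let $D_u(s,t)$ be the box of points that share the first $\lfloor s\rfloor$ digits with $u$ in coordinate 1, and the first $\lfloor t\rfloor$ digits in every other coordinate. Put
$$
I(s,t)=-\log_2\mu\big(D_u(s,t)\big).
$$
For $\mu$-almost every $u$ this is finite. It is nondecreasing in both arguments, and $I(s,t)\ge\lfloor s\rfloor$ because the first marginal is uniform. Define
$$
G(u)=\{k\in\mathbb N:I(\gamma k,k)\le I(k,k)+\sqrt k\}.
$$
We show that accurate estimation at a sample size near $2^k$ requires $k\in G(u)$, and then that $G(u)$ has upper logarithmic density at most $p'$.

*Step 1.* Let $n=\lfloor2^k/k^2\rfloor$, and use the random marginals with $\delta=2^{-k}$ and $L=k$. Observation $i$ is isolated with probability $1-O(1/k)$. Condition on the other $U_{i'}$ and on the shifts of the cells they occupy. The estimate of $U_{i1}$ is then a function $\psi(X_i)$. Given a value of $U_i$ for which $i$ is isolated, $X_i-U_i$ is uniform on $[-2\delta,2\delta]^d$. Hence the conditional probability that $i$ is isolated, $k\notin G(U_i)$ and $e_{i1}\le n^{-\gamma}$ is at most
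$$
(4\delta)^{-d}\int\mu\big\{u:\ k\notin G(u),\ \|u-x\|\le2\delta,\ |u_1-\psi(x)|\le n^{-\gamma}\big\}\,dx. \tag{12}
$$

Let $D$ be a dyadic cube of side $\delta$. Inside $D$, the slab $|u_1-\psi(x)|\le n^{-\gamma}$ meets at most $2n^{-\gamma}2^{\gamma k}+2=O(k^{2\gamma})$ boxes $D_u(\gamma k,k)$. Each such box with $k\notin G(u)$ has measure at most $2^{-\sqrt k}\mu(D)$. Moreover, $D$ contributes to the integrand only for $x$ in a set of volume $(5\delta)^d$. Summing over $D$, we see that (12) is $O(k^{2\gamma}2^{-\sqrt k})$, uniformly in $i$ and $\psi$. Consequently,
$$
\inf_F\mathbb E_FP_n(\gamma)\le\mu\{u:k\in G(u)\}+o(1). \tag{13}
$$

*Step 2.* For integers $s\le s'$ and $t\le t'$, a box $D_u(s,t)$ splits into $2^z$ boxes $D_{u'}(s',t')$, where $z=(s'-s)+(d-1)(t'-t)$. Therefore
$$
\mu\{I(s',t')-I(s,t)>z+v\}\le2^{-v}.
$$
For $v=\sqrt{s'+t'}$ these bounds are summable over all such quadruples. By the Borel–Cantelli lemma, for $\mu$-almost every $u$ and all real $0\le s\le s'$ and $0\le t\le t'$,
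$$
I(s',t')-I(s,t)\le(s'-s)+(d-1)(t'-t)+O\big(1+\sqrt{s'+t'}\big), \tag{14}
$$
with a constant that depends on $u$.

Fix such a $u$, write $G=G(u)$, and put $\phi(l)=dl-I(l,l)$. Then $\phi(0)=0$, and by (14)
$$
\phi(l')\ge\phi(l)-O(\sqrt{l'})\qquad\text{for }0\le l\le l',\ l'\ge1. \tag{15}
$$
For $k\in G$ and $k\le l\le\gamma k$, monotonicity and (14) give
$$
I(l,l)\le I(\gamma k,l)\le I(k,k)+(d-1)(l-k)+O(\sqrt k),
$$
that is,
$$
\phi(l)\ge\phi(k)+(l-k)-O(\sqrt k). \tag{16}
$$

Let $S=\bigcup_{k\in G}[k,\gamma k]$, and let $w(l)$ be the Lebesgue measure of $S\cap[0,l]$. Among the intervals $[k,\gamma k]$ with $k\in G$ and $k\le l$, select a minimal family with the same union. Its left endpoints $k_1<\dots<k_M$ satisfy $k_{i+2}>\gamma k_i$, so $\sum_i\sqrt{k_i}=O(\sqrt l)$. With $k_{M+1}=l$, the set $S\cap[0,l]$ is the union of the non-overlapping intervals $[k_i,\min(\gamma k_i,k_{i+1})]$. Applying (16) on these intervals and (15) on the gaps, we obtain
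$$
\phi(l)\ge w(l)-O(\sqrt l).
$$
On the other hand, for $k\in G$ we have $I(k,k)\ge\lfloor\gamma k\rfloor-\sqrt k$, so that $\phi(k)\le(d-\gamma)k+O(\sqrt k)$.

Choose $\kappa$ with $\gamma_d(p')-(d-1)<\kappa<\gamma-(d-1)$. Then $1-\kappa>d-\gamma$, and the last two bounds yield
$$
w(k)\le(1-\kappa)k\qquad\text{for all large }k\in G. \tag{17}
$$

*Step 3.* We prove that
$$
\sum_{k\in G,\,k\le N}\frac1k\le p'\log N+O(1). \tag{18}
$$
We may assume that $G$ is infinite. By (17), $S$ contains no half-line. Its components are therefore intervals $[a_i,\gamma b_i]$, $i=1,2,\dots$, where $a_i$ and $b_i$ are the smallest and largest elements of $G$ in the component.

Put $w_i=w(a_i)$ and $y_i=a_i/b_i\le1$. For large $i$, (17) at $k=b_i$ gives $0<w_i\le(y_i-\kappa)b_i$. Since $w_{i+1}=w_i+(\gamma-y_i)b_i$, it follows that
$$
\frac{w_{i+1}}{w_i}\ge\frac{\gamma-\kappa}{y_i-\kappa}\ge\frac{d-1}{y_i-\kappa}\ge y_i^{-1/p'}.
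$$
The last inequality holds because (6) and the choice of $\kappa$ imply $y-\kappa\le(d-1)y^{1/p'}$ on $[0,1]$. Thus $\log(b_i/a_i)\le p'\log(w_{i+1}/w_i)$ for large $i$.

Also $\sum_i1/a_i<\infty$, since $a_{i+1}>\gamma a_i$. For $a_i\le N<a_{i+1}$, the sum in (18) is therefore at most
$$
\sum_{l\le i}\Big(\frac1{a_l}+\log\frac{b_l}{a_l}\Big)\le p'\log w_{i+1}+O(1).
$$
For large $i$ we have $y_i>\kappa$, so that $w_{i+1}\le\gamma b_i\le\gamma N/\kappa$. This proves (18).

Finally, (18) holds for $\mu$-almost every $u$, and the sums divided by $\log N$ are uniformly bounded. Fatou's lemma gives
$$
\liminf_{k\to\infty}\mu\{u:k\in G(u)\}\le\limsup_{N\to\infty}\frac1{\log N}\sum_{k\le N}\frac{\mu\{u:k\in G(u)\}}{k}\le p'<p.
$$
Together with (13), this proves the theorem. □
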